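# Blocking in Large Variable Rate Fronthaul Clusters: The Product Form Is Asymptotically Exact Below Saturation and Can Fail by Any Factor Just Above It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable Rate Fronthaul (VRF) lets the cells of a Cloud Radio Access Network (C-RAN) share one link. Each cell moves along a ladder of transport rates, with hysteresis to limit reconfigurations. The link is dimensioned with a product-form blocking formula. However, hysteresis destroys the reversibility on which this formula rests, and its derivation does not cover non-Poisson traffic.

We study $N$ identical cells with independent traffic and instantaneous reconfiguration, as $N$ and the link capacity grow in proportion. If the capacity per cell lies strictly between the mean and peak demand, we prove that the ratio of the true blocking probability to the product-form value tends to one. This holds for any non-overlapping hysteresis bands and for stationary mixing traffic without simultaneous events, under a moment condition on busy periods. Holding times are exponential if cells have a call limit, and general otherwise. We then show that an arbitrarily small overload can destroy this conclusion. For every $A$, we construct a very large three-rate cell with Poisson traffic whose clusters synchronize under every sufficiently small overload. Their steady-state blocking probability exceeds both the product-form and the fixed-point predictions by a factor of at least $A$.

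## I. Introduction

A C-RAN that transports raw baseband samples keeps its radio units simple, but each cell then occupies a fixed fronthaul rate. Das and Ruffini [1] proposed VRF to recover statistical multiplexing in this setting. A controller raises the bandwidth of a cell when its number of calls passes a forward threshold, and lowers it at a reverse threshold. The gap between the thresholds prevents rapid switching. A call is lost if it needs a rate increase that the shared link cannot supply. The probability of this event determines how many cells a link can serve.

The analysis in [1] has two phases. It first solves an isolated cell by stochastic complementation, as in [2]. It then treats the rate of each cell as a birth-death chain and obtains a product form at the aggregator. The second phase is an approximation, because the rate process is not Markov and a cell with hysteresis is not reversible. For instance, a refused cell stays at its threshold and soon asks again. The classical theory of loss networks [3], [4] therefore does not apply. For non-Poisson arrivals, [1] reports that the analysis could not be carried out and relies on simulation.

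Other studies of many sources estimate the overflow of a demand process that is unaffected by losses. Examples are the Chernoff estimates for renegotiated constant bit rate service [5], the exact cell loss asymptotics of [6], and the fronthaul multiplexing gain of [7]. In VRF, a lost call changes the later requests of its cell. Such feedback is usually handled by a fixed point in which the cells are decoupled, and this is asymptotically correct for classical loss networks [8]. Decoupling is known to fail for general mean-field models with limit cycles [9]. Alternative routing can cause bistability [10], and release thresholds can make the fluid limit of a two-pool call center oscillate [11]. A VRF cluster has a single link, no routing and no reservation, and it admits every request that fits.

In this paper, we show that saturation of the link marks the limit of general validity of the product form.

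- *Below saturation*, Theorem (1) proves that the formula is asymptotically exact, including its prefactor, under assumptions (T1)–(T3) of Section II. These include the Weibull arrivals simulated in [1].
- *Just above saturation*, Theorem (2) gives Markovian examples in which the load swings indefinitely and the cells remain correlated as $N\to\infty$. The usual predictions then underestimate blocking by an arbitrarily large factor. Hysteresis is the cause: the product form is exact for the same cells when the gap is removed.

The first proof uses the locally Poisson nature of a superposition of many streams, an idea applied to buffer overflow in [12]. In the second, diffusion acts as a delay in a feedback loop, as in the thermostat model of [13]. We pass to the steady state by comparing entry and exit costs, in the spirit of Freidlin and Wentzell [14].

Section II describes the model, and Section III states and proves the theorems. Section IV draws consequences for dimensioning, and Section V concludes. Two technical lemmas are proved in the appendices.

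## II. System Model

A cluster of $N$ cells shares a link of integer capacity $C$. Each cell has $M\ge2$ integer rates $0\le d_1<\dots<d_M$, with steps $\delta_l=d_{l+1}-d_l$, and thresholds
$$0\le R_1\le F_1<R_2\le F_2<\dots<R_{M-1}\le F_{M-1}<F_M=K\le\infty .$$
A cell in state $(n,l)$ carries $n$ calls and uses rate $d_l$. We call $l$ its level. The total rate in use is $S(t)$, and the spare capacity is $X(t)=C-S(t)$.

The transitions are those of [1].

- An arrival is accepted at the current level if $n<F_l$.
- An arrival in state $(F_l,l)$ with $l<M$ is a *class-$l$ request*. The cell moves to $(F_l+1,l+1)$ if $X\ge\delta_l$. Otherwise the call is *refused* and the state is unchanged.
- An arrival that finds $n=K$ is lost at the radio unit and is not counted as a refusal.
- A departure that brings a cell at level $l+1$ down to $R_l$ calls lowers its level to $l$.

The choice $F_1=R_1=d_1=0$ gives a sleep state. Let $b_l$ be the steady-state rate of class-$l$ refusals per cell, and let $\lambda$ be the arrival rate per cell. The fronthaul blocking probability is $P_b=\sum_l b_l/\lambda$.

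A *free cell* is one whose requests are always granted. Let $L(t)$ be its stationary level, and put $p_l=P(L=l)$ and $\bar d=\sum_lp_ld_l$. Let $J_l$ be its rate of transitions $l\to l+1$, which equals its rate of transitions $l+1\to l$. We assume the following.

**(T1)** The cells have independent, identically distributed traffic, with stationary arrivals of rate $0<\lambda<\infty$. Either $K=\infty$ and the holding times are general stationary marks, or $K<\infty$ and they are independent and exponential. In the second case we generate departures by $K$ Poisson clocks per cell, where clock $j$ ends a call if $n\ge j$.

**(T2)** The free cell and its traffic are jointly stationary and mixing, and every $p_l$ is positive. No two *events* of a cell (arrivals, ends of offered calls, or clock rings) are simultaneous.

**(T3)** The number of arrivals since the free cell was last empty has finite mean.

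These assumptions hold for Weibull renewal arrivals with $K<\infty$ and exponential holding times. Indeed, each interarrival interval independently contains $K$ rings of clock 1 with positive probability, and this empties the cell. So (T3) holds, and the free cell is a function of its mixing input.

The product form of [1] replaces $L$ by the birth-death chain with upward rates $J_l/p_l$ and downward rates $J_{l-1}/p_l$. The levels are then independent with law $(p_l)$, conditioned on $S\le C$. Let $\Sigma_n$ be a sum of $n$ independent copies of $d_L$. The resulting refusal rates are
$$b_l^{\rm PF}=J_l\,\frac{P(C-d_{l+1}<\Sigma_{N-1}\le C-d_l)}{P(\Sigma_N\le C)}. \tag{1}$$
We normalize by the offered calls and write $P_b^{\rm PF}=\sum_lb_l^{\rm PF}/\lambda$.

## III. Theoretical Analysis

### A. Background

We use five known results.

**(F1)** If the transitions of a reversible chain out of a set are suppressed, and the chain remains irreducible on that set, its stationary law is the original one conditioned on the set [3, Cor. 1.10]. In particular, (1) is exact for Poisson arrivals and exponential holding times when $R_l=F_l$ for all $l<M$.

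**(F2)** Let $Z(\theta)=\sum_lp_le^{\theta d_l}$, let $C/N\to c\in(d_1,d_M)$, and let $\theta$ solve $Z'(\theta)/Z(\theta)=C/N$. If $n-N$ and $s-C$ are bounded and $s$ lies on the lattice of $\Sigma_n$, then
$$P(\Sigma_n=s)\sim\gamma N^{-1/2}e^{-\theta s}Z(\theta)^n$$
for a constant $\gamma>0$. A constant multiple of the right side is an upper bound for all $s$. This is the local limit theorem under the tilted law [15].

**(F3)** A simple stationary point process of finite rate $J$ has exactly one point in $[0,s]$ with probability $Js+o(s)$, and more than one with probability $o(s)$ [16, Sec. 3.3].

**(F4)** Consider a martingale that starts at zero and has jumps bounded by $j$. The probability that its absolute value reaches $x$ while its predictable variation is at most $v$ is at most $2\exp(-x^2/(2v+2jx))$ [17].

**(F5)** The point probabilities of a sum of independent Bernoulli variables with variance $v$ differ from the matching normal density by $O(1/v)$, uniformly [18]. By taking limits, a Poisson summand may be included.

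### B. Blocking Probabilities Below Saturation

***Theorem (1):*** *Assume (T1)–(T3), and let $N\to\infty$ with $C/N\to c\in(\bar d,d_M)$. Then $b_l/b_l^{\rm PF}\to1$ for every $l<M$. Hence $P_b/P_b^{\rm PF}\to1$.*

We run each cell together with a free copy that sees the same traffic. Starting from an empty state, the real cell never has more calls than its copy. The level of either exceeds $l$ exactly when its latest visit to $\{R_l,F_l+1\}$ was to $F_l+1$. So the real level never exceeds the free level.

By (T2) and (T3), all the free copies are simultaneously empty at arbitrarily early times. Starting the cluster at such a time defines its steady state.

Call a cell *clean* if none of its calls has been refused since its free copy was last empty. A clean cell agrees with its copy. Let $L_i$ be the level of the $i$th free copy, and define
$$E_j(t)=\Big\{\sum_{i>j}d_{L_i(t)}>C-jd_M\Big\},\qquad r_N=P(E_1(0)).$$
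A refusal at cell 1 at time $t$ implies $E_1(t)$. A refusal at cell 2 implies $E_2(t)$. Also $E_1(t)\subset E_2(t)$.

***Lemma (1):*** *Under the hypotheses of Theorem (1), there are $a,\kappa>0$ such that, for large $N$, we have $b_l^{\rm PF}\ge r_N/a$ and*
$$P(E_j(0)\cap E_j(-t))\le a\,r_Ne^{-\kappa N\min(t,1)},\qquad t>0,\ j=1,2. \tag{2}$$

*Proof:* Since $c>\bar d$, the parameter $\theta$ in (F2) has a positive limit. The interval in (1) has length $\delta_l$, so it contains a lattice point. Hence $r_N$ and $b_l^{\rm PF}$ both have the exact order $N^{-1/2}e^{-\theta C}Z(\theta)^N$.

Put $Y=(d_{L(0)}+d_{L(-t)})/2$. Then
$$Ee^{\theta Y}=Z(\theta)-\tfrac12E\big(e^{\theta d_{L(0)}/2}-e^{\theta d_{L(-t)}/2}\big)^2 .$$
The function $t\mapsto P(L(0)\ne L(-t))$ is continuous, and by (F3) it has positive slope at zero. It is positive for $t>0$, since a nonconstant mixing process is not periodic. By mixing, it has a positive limit at infinity. Therefore $Ee^{\theta Y}\le Z(\theta)e^{-2\kappa\min(t,1)}$ for some $\kappa>0$.

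The event in (2) forces a sum of $N-j$ independent copies of $Y$ to exceed $C-jd_M$. Chernoff's bound shows that its probability is $O(\sqrt N\,r_Ne^{-2\kappa N\min(t,1)})$. This proves (2) for $t\ge t_0$, for any fixed $t_0>0$.

For $t\le t_0$ with $t_0$ small, $Y$ takes each of the values $d_1$ and $d_M$ with probability bounded below. By the Berry–Esseen theorem, the tilted sum falls in any unit interval with probability $O(N^{-1/2})$. Summing over unit intervals with the geometric weights of the tilt removes the factor $\sqrt N$. ∎

*Proof of Theorem (1):* We show that, up to $o(r_N)$, the rate $b_l$ depends only on $(p_k,J_k)_k$.

*1) Repeated refusals are negligible.* Take the Palm law of an arrival at cell 1 at time 0. The other free cells keep their stationary law and are independent of the traffic of cell 1. Let $-t_1,-t_2,\dots$ be the finitely many earlier arrivals in the current busy period of its free copy.

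If cell 1 is not clean just before time 0, then some $E_1(-t_k)$ occurred. By (2), the conditional probability of this, given $E_1(0)$, is at most
$$E\min\Big(1,\ a\sum_ke^{-\kappa N\min(t_k,1)}\Big).$$
This tends to zero by dominated convergence. The same argument applies under the Palm law $P^l$ of a transition $l\to l+1$ of the free copy. Hence
$$b_l=J_lr_N\,P^l\big(\text{cell 1 is clean and is refused at }0\mid E_1(0)\big)+o(r_N). \tag{3}$$

*2) Only a short window matters.* Fix $z>0$ and put $s=z/N$. Suppose that cell 2 is not clean at time $-s$. Then $E_2(-t)$ occurred at one of its arrival times $-t\le-s$ in the busy period in progress at $-s$.

Apply (2), using Campbell's formula for $t\le1$ and (T3) for $t>1$, and sum over cells $2,\dots,N$. Given $E_1(0)$, the probability that one of these cells is not clean at $-s$ is at most
$$aN\Big(\lambda\int_s^\infty e^{-\kappa Nt}\,\mathrm dt+O(e^{-\kappa N})\Big)=\frac{a\lambda}{\kappa}e^{-\kappa z}+o(1).$$

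Given their levels at time 0, the free cells are independent. By (F3) and $p_k>0$, each has more than one event in $[-s,0]$ with conditional probability $o(1/N)$. Cell 1 has an event in $[-s,0)$ with probability $o(1)$, and it is clean with probability $1-o(1)$ by step 1.

Outside these exceptional events, all cells are clean at $-s$ and each has at most one event in $[-s,0]$. The decision at time 0 is then found by the following rule. Start from the free levels at $-s$, with cell 1 at level $l$. Apply the jumps of $L_2,\dots,L_N$ in order, suppressing those that would exceed $C$. Finally, test whether $\delta_l$ still fits.

Let $\mathcal R$ be the event that this rule gives a refusal. Then (3) becomes
$$\frac{b_l}{J_lr_N}=P(\mathcal R\mid E_1(0))+O(e^{-\kappa z})+o(1). \tag{4}$$

*3) The window depends only on $(p_k,J_k)_k$.* Consider the law of $L$ on $[-s,0]$. On paths with a single jump $k\to k+1$, the jump time has density at most $J_k$. By (F3), this density has total mass $J_ks-o(s)$. The same holds for $k+1\to k$. Paths with several jumps have mass $o(s)$. The masses of the constant paths are then determined by $(p_k)$ up to $o(s)$.

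So two models with the same $(p_k,J_k)_k$ have window laws within $o(1/N)$ in total variation. This remains true conditionally on $L(0)$. The event $E_1(0)$ depends only on the levels at time 0, which have the same law in both models. Hence their values of $P(\mathcal R\mid E_1(0))$ differ by $o(1)$.

*4) Comparison.* As the second model, take the birth-death chain that defines (1). Drive it by marked Poisson streams of upward and downward events. Call the upward events arrivals, and call level 1 empty. The real level is again at most the free level, clean cells agree with their copies, and (T2) and (T3) hold. Steps 1–3 used nothing else.

By (F1), the refusal rate of this model is exactly $b_l^{\rm PF}$. Apply (4) to both models, and let $N\to\infty$ and then $z\to\infty$. We obtain $b_l-b_l^{\rm PF}=o(r_N)$, and Lemma (1) completes the proof. ∎

### C. Synchronization Above Saturation

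We now take Poisson arrivals and exponential holding times of mean 1. For positive integers $D$, $G$ and $\sigma>G$, consider the three-rate cell
$$\begin{gathered}\lambda=\sigma^2,\qquad F_1=R_1=\sigma^2,\qquad F_2=\sigma^2+\sigma,\qquad R_2=F_2-G,\\ K=F_3=F_2+D\sigma,\qquad d_l=F_l/\sigma .\end{gathered}\tag{5}$$
Each rate is proportional to the number of calls it supports. The steps are $\delta_1=1$ and $\delta_2=D$, and only the large step has hysteresis. We set $C=\lfloor N(\bar d-\varepsilon)\rfloor$, so that $\varepsilon$ is the overload per cell.

A *decoupled model* is a single cell whose class-$l$ requests are refused independently with fixed probabilities, chosen so that its mean rate is $\bar d-\varepsilon$. Fixed points of the type in [8] have this form on an overloaded link. Let $P_b^{\rm dec}$ be the supremum of the blocking probability over all decoupled models.

***Theorem (2):*** *For every $A>1$ there are $D,G,\sigma$ and $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$, the stationary cluster of cells (5) has the following properties as $N\to\infty$.*

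1. *$\liminf P_b\ge A\max(P_b^{\rm dec},\lim P_b^{\rm PF})$, although $\limsup P_b=O(\varepsilon)$.*
2. *$\liminf EX/N\ge A\varepsilon$. Moreover, there is a fixed $T'$ such that, with probability tending to one, $[0,T']$ contains both a refusal and an instant at which $X\ge A\varepsilon N$.*
3. *The covariance of the rates of two given cells has a positive lower limit.*

The mechanism is as follows. Hysteresis makes class-2 requests rare, so a full link refuses mostly class-1 requests. Each refusal saves one unit at once. Later, when the affected cells have diffused to $F_2$, the missing calls save much more. The link therefore over-corrects, drains and fills again.

Below, $a$ denotes absolute constants. Constants $a_*$ may depend on the cell and on the tolerances chosen, but not on $\varepsilon$ or $N$.

*Response to refusals.* Let $Q$ be the generator of the free cell and $\pi$ its stationary law. Regard $d$ as a function of the state, and put $f_t=e^{Qt}d$. For a state $x$ with $n<K$, let $x^+$ be the state after an accepted call, and define
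$$g_x(t)=f_t(x^+)-f_t(x).$$
The coupling of Section III-B preserves the order of states, so $g_x\ge0$. Write $x_l=(F_l,l)$ and $g_l=g_{x_l}$.

Let $m_t$ be the empirical distribution of the cell states, and let $NB_l$ count class-$l$ refusals. Let $\mathcal M$ be the compensated sum of all *attempted* jumps of $m_t$, including the refused ones. With $\mathbf e_x$ denoting unit vectors,
$$\mathrm dm_t=m_tQ\,\mathrm dt+\mathrm d\mathcal M_t-\sum_l(\mathbf e_{x_l^+}-\mathbf e_{x_l})\,\mathrm dB_l(t). \tag{6}$$
Put $V_t=\int_{-\infty}^t\mathrm d\mathcal M_s\,e^{Q(t-s)}$. Solving (6) in the steady state gives the exact identity
$$\frac{X(t)}{N\varepsilon}=-1+\xi(t)+\frac1\varepsilon\sum_l\int_{-\infty}^tg_l(t-s)\,\mathrm dB_l(s), \tag{7}$$
where $\xi(t)=-V_t(d)/\varepsilon+O(1/N)$. The last error comes from rounding $C$.

The shape of $g_1$ is described by
$$\chi(t)=v^{-1/2}e^{(1-1/v)/2},\qquad v=1-e^{-2t}.$$
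Since $\chi'/\chi=(e^{2t}-1)^{-2}$, the function $\chi$ increases from $0$ to $1$. Also $\chi(t)=o(t)$ at zero, $\chi(1)>0.99$, and $\ell=\sup\chi'$ is finite. Let $\varphi$ be the standard normal density at 1.

***Lemma (2):*** *There are absolute constants $a,c_0>0$ with the following property. Let $\eta_1,t_0\in(0,1)$. Take $D$ large, then any $G\ge2$, then $\sigma$ large. There is $\omega\in[1,2]$ such that, with $\Gamma_l(t)=\sigma e^{\omega t}g_l(t)/(\varphi D)$:*

*(a) $\chi(t)-\eta_1\le\Gamma_1(t)\le\chi(t)+\eta_1/\sqrt{\min(t,1)}$ for all $t>0$.*

*(b) $\int_t^{t+1}\Gamma_2\le a$ for all $t\ge0$, and $\int_0^\infty g_l\ge D/(a\sigma)$ for $l=1,2$.*

*(c) $\sum_x\pi(x)g_x(t)\ge c_0D/\sigma$ for $t_0\le t\le1$.*

*(d) $J_1\le\sigma$, $J_2\le2J_1/G$ and $\operatorname{Var}_\pi d\ge D^2/a$.*

The proof is in Appendix A. Define the measures $w_l=\varphi D\,\mathrm dB_l/(\varepsilon\sigma)$, and put
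$$W(t)=\int_{(-\infty,t]}e^{-\omega(t-s)}w_1(\mathrm ds),\qquad \Psi(t)=\int_{(-\infty,t]}e^{-\omega(t-s)}\chi(t-s)\,w_1(\mathrm ds).$$
Thus $W$ measures recent class-1 refusals, and $\Psi\le W$ is their delayed effect.

***Lemma (3):*** *Fix $\eta_0,\eta\in(0,1)$ and $T\ge1$. Take $D$, $G$ and $\sigma$ large in this order, and then $\varepsilon$ small. Put $\kappa_1=\eta_0^2\varepsilon^2/(16D^2)$. For large $N$, there is an event $\mathcal G$ of probability at least $1-e^{-\kappa_1N}$ on which the following hold throughout $[-T,T]$:*
$$\pi/2\le m_t\le2\pi,\qquad|\xi(t)|\le\eta_0, \tag{8}$$
$$\Psi(t)+\xi(t)\le1+\eta W(t)\quad\text{at every class-1 refusal}, \tag{9}$$
$$\int_s^t(\Psi+\xi-1)\ge-\eta\,(1+W(t))\quad\text{whenever }0\le t-s\le1. \tag{10}$$
*Moreover, $\limsup P_b\le a_*\varepsilon$.*

The proof is in Appendix B.

*Choice of parameters.* Fix $\Lambda\ge200$ and put $T=\log\Lambda+6$. Choose $h\in(0,1)$ with $\Lambda\chi(h)\le h/64$, and put $\eta_0=h/128$. Then choose $h',\eta\in(0,1)$ such that
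$$\Big(\frac{16\ell\Lambda}{c_0}\Big)^2h'<\frac{\eta_0^2}{16},\qquad\eta(1+\Lambda)\le\min\Big(\frac{h^2}{128},\frac{\ell\Lambda h'^2}{4}\Big). \tag{11}$$
All these numbers depend only on $\Lambda$. Finally, choose $D,G,\sigma,\varepsilon$ so that Lemma (3) holds, and so that Lemma (2) holds with $t_0=h'/4$ and $\eta_1=\eta/32$.

We say that there is a *burst* at time $t$ if $W(t)\ge\Lambda$. The next lemma shows that bursts reproduce themselves, and that a short drop in $\xi$ starts one.

***Lemma (4):*** *On $\mathcal G$, the following hold.*

*(a) A burst at $t_1\in[-T,0]$ is followed by a burst in $[t_1+1,t_1+T]$.*

*(b) If there is no burst in $(0,T]$, then the first class-1 refusal after time 0 occurs at a time $\tau\le T-1$, and*
$$\int_0^{h'}\big(\xi(\tau+r)-\xi(\tau)\big)\,\mathrm dr\ge-\ell\Lambda h'^2 . \tag{12}$$

*Proof:* (a) Suppose that $W<\Lambda$ on $[t_1+1,t_1+T]$. On $[t_1+1,t_1+2]$ we have $\Psi\ge\chi(1)e^{-4}\Lambda>3$. By (8) and (9), this interval contains no class-1 refusal.

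Let $\tau$ be the next class-1 refusal. If $\tau>t_1+T-1$, then $\Psi\le W\le e^{-3}$ on $[t_1+T-2,t_1+T-1]$, which contradicts (10). So $\tau\le t_1+T-1$. By (9) and (11), $\Psi(\tau)\le1+h/64$.

All class-1 refusals before $\tau$ have age at least 1 at time $\tau$, and $\chi'/\chi\le1/2$ on $[1,\infty)$. Their contribution to $\Psi(\tau+r)$ is therefore at most $e^{-r/2}\Psi(\tau)$. For $r\le h$, the refusals in $[\tau,\tau+r]$ contribute at most $\Lambda\chi(h)\le h/64$. Since $e^{-r/2}\le1-r/4$ on $[0,1]$,
$$\Psi(\tau+r)+\xi(\tau+r)-1\le-\frac r4+\frac{3h}{64},\qquad0\le r\le h .$$
The integral of the right side is $-5h^2/64$. By (10) and (11), the integral of the left side is at least $-h^2/128$. This is a contradiction.

(b) If $\tau>T-1$, then $\Psi\le e^{-4}$ on $[T-2,T-1]$, which again contradicts (10). Since $\chi(0)=0$, the function $\Psi$ is absolutely continuous, and $\Psi'\le\ell W$. So (9) gives
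$$\Psi(\tau+r)\le1+\eta\Lambda-\xi(\tau)+\ell\Lambda r,\qquad 0\le r\le h'.$$
Insert this in (10) on $[\tau,\tau+h']$. The integral in (12) is then at least $-\ell\Lambda h'^2/2-2\eta(1+\Lambda)$, and (11) gives (12). ∎

*Proof of Theorem (2):* Let $\mathcal A_0$ and $\mathcal A_1$ be the events that a burst occurs in $(-T,0]$ and in $(0,T]$, respectively.

*1) Bursts rarely stop.* Repeated use of Lemma (4a) shows that $\mathcal A_0\cap\mathcal G\subset\mathcal A_1$. By stationarity, $P(\mathcal A_0)=P(\mathcal A_1)$. Hence
$$P(\mathcal A_0^c\cap\mathcal A_1)=P(\mathcal A_0\cap\mathcal A_1^c)\le e^{-\kappa_1N}. \tag{13}$$

*2) Bursts are cheaper to start.* Let $\tau$ be the first class-1 refusal after time 0, and put
$$\beta=\frac{16\ell\Lambda\varepsilon}{c_0\sigma D}.$$
Define a law $P'$ by multiplying the arrival rate by $1+\beta$ on $(\tau,\tau+h']$ if $\tau\le T-1$, and by making no change otherwise.

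When the change is made, the logarithm of $\mathrm dP'/\mathrm dP$ is $\mathcal N\log(1+\beta)-\beta\lambda h'N$. Here $\mathcal N$ is the number of arrivals in the window, which is Poisson with mean $(1+\beta)\lambda h'N$ under $P'$. With $P'$-probability tending to one, the logarithm is therefore at most $\kappa_2N$, where $\kappa_2=\lambda h'\beta^2$. Thus, uniformly over events $\mathcal E$,
$$P'(\mathcal E)\le e^{\kappa_2N}P(\mathcal E)+o(1).$$
By (11), $\kappa_2<\kappa_1$. It follows that $P'(\mathcal G)\to1$ and, by (13), that $P'(\mathcal A_0^c\cap\mathcal A_1)\to0$.

Define $V'$ as $V$, but with the compensator under $P'$. The bound (18) of Appendix B applies to $V'$, so $V'\to0$ uniformly on $[0,T]$ in $P'$-probability. For $\tau\le T-1$ and $\tau\le t\le\tau+h'$,
$$V_t(d)=V_t'(d)+\beta\lambda\int_\tau^t\sum_xm_s(x)g_x(t-s)\,\mathrm ds .$$
On $\mathcal G$, Lemma (2c) and (8) then give $\xi(\tau)=o(1)$ and
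$$\xi(\tau+r)\le o(1)-8\ell\Lambda\,(r-h'/4)^+,\qquad0\le r\le h'.$$
So the integral in (12) is at most $-2\ell\Lambda h'^2+o(1)$. By Lemma (4b), $P'(\mathcal A_1)\to1$.

Consequently $P'(\mathcal A_0^c)\to0$. The two laws agree up to time 0, so
$$P(\mathcal A_0)\to1. \tag{14}$$

*3) Blocking.* A burst in $(-T,0]$ gives $\int_{-T}^1W\ge\Lambda(1-e^{-2})/2$. Also $EW(0)=\varphi Db_1/(\omega\varepsilon\sigma)$ and $\varphi<1/4$. Hence (14) gives
$$\liminf b_1\ge\frac{\Lambda}{T+1}\cdot\frac{\varepsilon\sigma}{D}. \tag{15}$$

Consider a decoupled model with stationary law $\pi^*$ and refusal rates $b_l^*$. Its balance equations read $\pi^*Q=\sum_lb_l^*(\mathbf e_{x_l^+}-\mathbf e_{x_l})$. Apply both sides to $f_t$ and integrate over $t\ge0$. This gives $\varepsilon=\sum_lb_l^*\int_0^\infty g_l$. By Lemma (2b),
$$\lambda P_b^{\rm dec}\le a\varepsilon\sigma/D.$$

For the product form, (F2) gives
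$$b_l^{\rm PF}\to J_l\,\frac{e^{\theta d_l}-e^{\theta d_{l+1}}}{Z(\theta)},\qquad\text{where }\frac{Z'(\theta)}{Z(\theta)}=\bar d-\varepsilon .$$
As $\varepsilon\to0$, this limit is asymptotic to $\varepsilon J_l\delta_l/\operatorname{Var}_\pi d$. We may take $G\ge D$. Lemma (2d) then gives $\lambda\lim P_b^{\rm PF}\le a\varepsilon\sigma/D^2$ for small $\varepsilon$.

Since $\Lambda/(T+1)\to\infty$ as $\Lambda\to\infty$, part 1 follows from (15) and Lemma (3).

*4) Oscillation and dependence.* Take expectations in (7), and use (15) and Lemma (2b). For large $\Lambda$ we obtain
$$\liminf\frac{EX}{N\varepsilon}\ge\frac{\Lambda}{a(T+1)}-1\ge A.$$
On $\mathcal G$, if there is a burst at $t_1\in(-T,0]$, then (7) and Lemma (2a) give $X(t_1+1)\ge(\Lambda/10-2)\varepsilon N$. By (14), this happens with probability tending to one.

Choose $T'\ge T$ so that $f_{T'}\ge\bar d-\varepsilon/2$ in every state. If $[0,T']$ contains no refusal, then (6) gives $m_{T'}(d)\ge\bar d-\varepsilon/2$, up to a term that tends to zero in probability. This is incompatible with $S\le C$. By stationarity, part 2 follows.

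Finally, Poisson arrivals see time averages, so $P(X<D)\ge P_b$. Therefore
$$\operatorname{Var}(S/N)\ge P_b\,(EX-D)^2/N^2$$
for large $N$, and the right side is bounded away from zero. By exchangeability, this variance differs from the covariance of two cell rates by $O(1/N)$. This proves part 3. ∎

## IV. Results for Link Dimensioning

Theorem (1) justifies the two-phase method of [1] for large clusters below saturation and extends it to all traffic satisfying (T1)–(T3). Only two statistics of one unconstrained cell are needed: the fraction of time it spends at each rate, and how often it changes rate. Both can be measured without a traffic model. By (F2), the true blocking probability has the exact order $N^{-1/2}e^{-\theta C}Z(\theta)^N$. Thus hysteresis and burstiness affect the exponent only through $(p_l)$, while $(J_l)$ enters only the prefactor.

Theorem (2) shows that a small blocking probability does not by itself certify the formula. Its examples have arbitrarily small blocking, yet the relative error is as large as we please. They also leave idle, on average, at least $A$ times the capacity by which they are overloaded. Setting $G=0$ in (5) makes (1) exact for every $N$, by (F1). A gap introduced to steady individual cells can therefore destabilize the cluster. The parameters in our construction are very large, and we make no claim that the effect occurs for the LTE rates used in [1].

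There is a simple safeguard. Before refusing a call, let the controller lower the rate of any cell whose calls fit at a lower level. A call is then admitted exactly when it would be admitted without hysteresis. For Poisson arrivals and exponential holding times, (F1) shows that the product form of the gap-free cell is then exact at every load. The cost is additional reconfiguration when the link is nearly full.

## V. Conclusions

We have analyzed blocking in large VRF clusters of identical cells with independent traffic. Below saturation, the product form is asymptotically exact under (T1)–(T3), although the cells need be neither reversible nor Markovian. Above saturation, three rates and a single hysteresis band suffice to construct clusters that synchronize in the steady state. In these examples, both the product form and the decoupled fixed points underestimate blocking by an arbitrarily large factor.

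We have not obtained a convergence rate in Theorem (1). The critical case $C/N\to\bar d$, overloaded clusters with only two rates, and the effect of reconfiguration latency are also left open.

## Appendix A: Proof of Lemma (2)

Let $\tilde n$ be the $M/M/\infty$ queue with arrival rate $\sigma^2$ and unit service rate, and let $\varpi$ be its Poisson stationary law. Let $k_t(n,y)$ be its transition kernel when it is killed on reaching $K$.

The negative of the killed generator is self-adjoint with respect to $\varpi$. Let $\nu$ be its least eigenvalue. The test function $\min\{1,(K-n)/((D+1)\sigma)\}$ gives $\nu\le2/(D+1)^2$. By the min-max principle, the other eigenvalues are at least 1, which is the spectral gap of $\tilde n$. Define
$$\omega=1+\nu,\qquad u_t(n,y)=\sigma e^{\nu t}k_t(n,y),\qquad\Delta_t(n)=u_t(n,F_2)-u_t(n,F_2+1).$$

*An exact formula.* Let $x$ have $n$ calls and level at most 2. Couple free cells started from $x$ and $x^+$. Their call numbers differ by one until the extra call ends or the lower cell reaches $K$. Hence
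$$P_{x^+}(n_t>y)-P_x(n_t>y)=e^{-t}k_t(n,y).$$
Let $H(r)$ be the probability that $\tilde n$, started at $F_2$, stays in $(R_2,F_2]$ during $[0,r]$. Decompose according to the last jump from $F_2+1$ to $F_2$. From either initial state,
$$P(\text{level 3 at }t)=P(n_t>F_2)+(F_2+1)\int_0^tP(n_s=F_2+1)H(t-s)\,\mathrm ds .$$
Since $d=d_1+\mathbf 1\{n>F_1\}+D\,\mathbf 1\{\text{level }3\}$, subtraction gives
$$\sigma e^{\omega t}g_x(t)=u_t(n,F_1)+Du_t(n,F_2)+D\int_0^t\Delta_s(n)\tilde H(t-s)\,\mathrm ds, \tag{16}$$
where $\tilde H(r)=(F_2+1)e^{\omega r}H(r)$.

In each period of length $\sigma^{-2}$, the queue leaves the band with probability bounded below in terms of $G$. So $H(r)\le2e^{-c_G\sigma^2r}$ for some $c_G>0$. For fixed $G$ and $\sigma\to\infty$, it follows that $\int\tilde H$ stays bounded. Outside any neighborhood of zero, $\tilde H$ tends to zero both uniformly and in $L^1$.

*Estimates for $u$.* Write $\bar n=(n-\sigma^2)/\sigma$. Let $q_t(x,\cdot)$ be the normal density with mean $xe^{-t}$ and variance $1-e^{-2t}$, so that $q_t(0,1)=\varphi\chi(t)$. We claim the following for every $t_0>0$, uniformly in $n,y\in[F_1,F_2+1]$.

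- **(U1)** $u_t(n,y)\le a/\sqrt{\min(t,1)}$.
- **(U2)** $\sup_{t\ge t_0}|u_t(n,y)-q_t(\bar n,\bar y)|\to0$ as $\sigma\to\infty$ and then $D\to\infty$. For $(n,y)=(F_1,F_2)$, the supremum may be taken over all $t>0$.
- **(U3)** For fixed $D$, $\sup_{t\ge t_0}|\Delta_t(n)|\to0$ as $\sigma\to\infty$. For $n=F_1$, the supremum may be taken over all $t>0$.

The variable $\tilde n_t$ is the sum of a $\mathrm{Bin}(n,e^{-t})$ variable and an independent Poisson variable of mean $\sigma^2(1-e^{-t})$. The Poisson part gives (U1) for $t\le1$.

For $t\ge1$, expand $k_t$ in eigenfunctions. The principal term of $u_t$ does not depend on $t$. By the Cauchy–Schwarz inequality, the remaining terms total at most
$$\sigma e^{\nu t-(t-1)}\sqrt{k_1(n,n)\,k_1(y,y)\,\varpi(y)/\varpi(n)}\le ae^{-t/2}.$$
This completes (U1). It also reduces (U2) and (U3) to bounded intervals $t\le t_*$.

Fix $D$, and allow $n\in[F_1,K]$. By (F5),
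$$\sigma P_n(\tilde n_t=y)-q_t(\bar n,\bar y)\to0$$
uniformly for $t\ge\sigma^{-1/2}$. If $|\bar n-\bar y|\ge1/2$, the convergence is uniform for all $t>0$. Indeed, for smaller $t$ both terms tend to zero, the first by Bernstein's inequality.

With $\tau_K$ the hitting time of $K$, the strong Markov property gives
$$k_t(n,y)=P_n(\tilde n_t=y)-\int_0^tP_K(\tilde n_{t-s}=y)\,P_n(\tau_K\in\mathrm ds). \tag{17}$$
Apply the normal approximation to both terms, for $y=F_2$ and $y=F_2+1$. This proves (U3).

For (U2), note that $q_s(D+1,\bar y)\le a$ for all $s>0$ and $D\ge3$. Doob's inequality for the martingale $e^t(\tilde n_t-\sigma^2)$ gives $P_n(\tau_K\le t_*)\le ae^{2t_*}/D^2$ for $F_1\le n\le F_2+1$. Since also $\nu\to0$ as $D\to\infty$, (U2) follows from (17).

*Conclusion.* Fix $D$ and $G$, and let $\sigma\to\infty$. By (U1), (U3) and the properties of $\tilde H$, the integral in (16) tends to zero uniformly for $t\ge t_0$, and also in $L^1[0,1]$. For $n=F_1$ it tends to zero uniformly for all $t$.

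Parts (a) and (b) now follow from (16), (U1) and (U2). For the lower bounds in (b), integrate over $[1,2]$, where $q_t(0,1)$ and $q_t(1,1)$ are bounded below.

For (c), keep only the states with $F_1<n\le R_2$. They have level 2 and $\pi(x)\ge1/(a\sigma)$. By (16) and (U2), it suffices to observe that, for $0<t\le1$ and a standard normal variable $\mathcal Z$,
$$\int_0^1q_t(x,1)\,\mathrm dx\ge P(0.7\le\mathcal Z\le1)>0.$$

For (d), we have $J_1=\lambda\pi(n=F_1)\le\sigma$ for large $\sigma$. The rate $J_2$ equals $\lambda\pi(n=R_2)$ times the probability of reaching $F_2+1$ before $R_2$ from $R_2+1$. The first factor is at most $J_1$, and the second tends to $1/(G+1)$. Finally, $\operatorname{Var}_\pi d\ge p_1p_3D^2$, and $p_1,p_3\ge0.1$ for large $D$ and $\sigma$ by the central limit theorem. ∎

## Appendix B: Proof of Lemma (3)

Take $D\ge3$ and apply Lemma (2) with $\eta_1=\eta/32$. Call an event *$\kappa$-rare* if its probability is at most $e^{-\kappa N+o(N)}$. None of the exponents below depends on the length of the bounded time interval considered.

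*1) A crude noise bound.* The total rate of attempted jumps is at most $N(\lambda+K)$, and $e^{Qt}$ contracts vectors of total mass zero exponentially. Apply (F4) to each coordinate of $V_t$ on a time grid of mesh $1/N$. For any fixed $x'>0$, the probability of more than $x'N$ jumps between two neighboring grid points is superexponentially small. So the grid controls the supremum. For $0<x<1$ and any bounded interval $I$,
$$\Big\{\sup_{t\in I}\|V_t\|>x\Big\}\ \text{is }(x^2/a_*)\text{-rare}. \tag{18}$$

*2) The empirical distribution.* The functions $g_l$ are bounded below on $[0,1]$, because with positive probability the coupled cells have no event there. At a refusal we have $X<D$. Apply (7) at the last refusal in a unit interval. If $\|V\|\le x$ on that interval, its total $(B_1+B_2)$-mass is at most $a_*(\varepsilon+x)$ for large $N$.

These masses are dominated by normalized Poisson arrival counts, so they are uniformly integrable. Letting $x\to0$ gives $\limsup P_b\le a_*\varepsilon$.

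Next, solve (6) from time $t-T_0$, with $T_0\ge1$. If $\|V\|\le x$ on $[t-T_0,t]$, then
$$\|m_t-\pi\|\le a_*\big(e^{-T_0/a_*}+T_0(\varepsilon+x)\big).$$
Choose $T_0$ large and then $x$ small. For all small $\varepsilon$, the bound $\pi/2\le m_t\le2\pi$ then holds on any bounded interval outside a $\kappa_0$-rare event. Here $\kappa_0>0$ does not depend on $\varepsilon$. We use this bound on $[-T-T_1,T]$, where $T_1$ is large and may depend on $\varepsilon$.

*3) A sharp noise bound.* Put $\mathcal Df(x)=\sum_yQ(x,y)(f(y)-f(x))^2$. Since $\frac{\mathrm d}{\mathrm dr}\pi(f_r^2)=-\pi(\mathcal Df_r)$,
$$\int_0^\infty\pi(\mathcal Df_r)\,\mathrm dr=\operatorname{Var}_\pi d\le(D+1)^2/4 .$$
The variable $V_t(d)$ is the terminal value of a martingale whose jumps are at most $(D+1)/N$. Its predictable variation is
$$\frac1N\int_{-\infty}^tm_s(\mathcal Df_{t-s})\,\mathrm ds.$$
On the event of step 2, with $T_1$ large, this is at most $((D+1)^2/2+1)/N$ for $|t|\le T$.

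Apply (F4) with $x=\eta_0\varepsilon/2$ on the grid of step 1. We find that $|\xi|\le\eta_0$ on $[-T,T]$ outside a further event that is $\eta_0^2\varepsilon^2/(12D^2)$-rare. This proves (8).

*4) Class-2 refusals are few.* While $\pi/2\le m_t\le2\pi$, class-1 requests occur at a rate between $NJ_1/2$ and $2NJ_1$. All other requests and all rate decreases together occur at rate at most $6NJ_1$. Consider
$$U=16^{-X}+16NB_1 .$$
A class-1 request raises $U$ by at least $15\cdot16^{-X}$, whether or not it is refused. Any other jump lowers $U$ by at most $16^{-X}$. So $U$ has drift at least $NJ_116^{-X}$.

Put $\zeta=8\cdot16^D/G$. By Lemma (2d), the intensity of $NB_2$ is at most
$$2NJ_2\mathbf 1\{X<D\}\le(\zeta/2)NJ_116^{-X}.$$
Hence $NB_2-\zeta U$ has drift at most $-(\zeta/2)NJ_116^{-X}$. Its jumps are bounded, and its squared jumps accumulate at rate at most $a_*NJ_116^{-X}$. For a small $\vartheta>0$ independent of $\varepsilon$ and $N$, the process $\exp(\vartheta(NB_2-\zeta U))$ is therefore a supermartingale until the bound on $m_t$ fails.

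Start this supermartingale at each integer $j$ in $[-T-T_1,T]$ and use the maximal inequality. For any fixed $\alpha>0$, outside a further $\vartheta\alpha\varepsilon$-rare event,
$$B_2(j,t]\le16\zeta B_1(j,t]+\alpha\varepsilon\qquad\text{for }j\le t\le\min(j+1,T).$$

Define $W_2$ as $W$, with $w_2$ in place of $w_1$. Refusals before the first such $j$ are dominated by the Poisson arrivals. By Chernoff's bound, they contribute at most $a_*e^{-T_1}/\varepsilon$ to $W_2$ on $[-T,T]$, outside a 1-rare event. Summing over $j$ gives
$$W_2(t)\le16e^2\zeta\,W(t)+a_*\alpha+a_*e^{-T_1}/\varepsilon,\qquad|t|\le T. \tag{19}$$

*5) Conclusion.* The last term of (7) equals
$$\sum_l\int_{(-\infty,t]}e^{-\omega(t-s)}\Gamma_l(t-s)\,w_l(\mathrm ds).$$
At a class-1 refusal we have $X=0$. The lower bound in Lemma (2a) and $\Gamma_2\ge0$ then give (9).

For (10), integrate (7) over $[s,t]$ and use $X\ge0$. The upper bounds in Lemma (2a) and (2b) give
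$$\int_s^t(\Psi+\xi-1)\ge-e^2\big(2\eta_1W(t)+aW_2(t)\big).$$
We have $2e^2\eta_1\le\eta/2$. In (19), take $G$ large (before $\sigma$ is chosen), $\alpha$ small and $T_1$ large, so that $ae^2W_2\le\eta(1+W)/2$. This proves (10).

The exceptional events have exponents $\kappa_0$, $1$, $\vartheta\alpha\varepsilon$ and $\eta_0^2\varepsilon^2/(12D^2)$. For small $\varepsilon$, each is strictly larger than $\kappa_1$. ∎
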